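# HILBERT'S CASES DETERMINE THE STABILITY OF DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS WITH MOMENT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for data-driven mathematical programs with distributionally robust chance constraints assume that an optimal solution is a limit of strictly feasible points. We ask when the ambiguity set itself guarantees this. Let the set consist of all distributions on $\mathbb R^k$ with prescribed moments up to an even order $d$, the moment vector being interior. For a constraint function that is convex in the decision and satisfies a Slater condition, the guarantee holds if $k=1$, $d=2$ or $(k,d)=(2,4)$. These are Hilbert's cases, in which nonnegative polynomials are sums of squares. Under Lipschitz assumptions and a uniform Slater condition, the optimal value computed from $N$ square-integrable moment observations then converges at rate $N^{-1/2}$ if $d=2$ and $N^{-1/4}$ otherwise. Both rates are optimal in the worst case. In every other case, and at every risk level, there are moments at which the worst-case value-at-risk of a linear loss jumps, and the data-driven optimal value and its DC approximation are inconsistent. The classification extends to moments prescribed on disjoint blocks of coordinates.

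**Key words.** Distributionally robust optimization, chance constraints, moment problem, convergence analysis, DC approximation, nonnegative polynomials

**AMS subject classifications.** 90C15, 90C31, 44A60

## 1. Introduction.

We study the mathematical program with a distributionally robust chance constraint (MPDRCC)

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \sup_{P\in\mathcal P(y)}P\big(g(x,\xi)>0\big)\le\alpha, \tag{1.1}$$

and its data-driven DC (difference of convex functions) approximation

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \sup_{P\in\mathcal P(y_N)}\mathbb E_P\big[\Psi_\epsilon(g(x,\xi))\big]\le\alpha. \tag{1.2}$$

Here $X\subset\mathbb R^n$, $\alpha\in(0,1)$, $\mathcal P(y)$ is the set of distributions on $\mathbb R^k$ with moment vector $y$, and $y_N$ is the vector of sample moments of $N$ observations. The function $\Psi_\epsilon(t)=(t_+-(t-\epsilon)_+)/\epsilon$ is the one used by Sun, Zhang and Chen [17], and $\Psi_0(t)=\mathbb 1_{\{t>0\}}$.

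The split $\xi=(\xi^{(1)},\dots,\xi^{(I)})$ into blocks $\xi^{(i)}\in\mathbb R^{k_i}$ is fixed. The vector $y$ prescribes all joint moments of block $i$ up to an even order $d_i\ge2$. A single block gives full moment information, and blocks of size one give marginal moments.

Moment ambiguity has a long history. The univariate theory goes back to Chebyshev and Markov [11], and multivariate bounds are treated in [1, 10]. For mean and covariance information, El Ghaoui, Oks and Oustry [5] and Zymler, Kuhn and Rustem [19] give tractable reformulations.

The stability theory relies on regularity assumptions. For a fixed distribution, Henrion and Römisch [8] obtain Hölder and Lipschitz estimates under concavity and constraint qualifications. Guo, Xu and Zhang [7] prove convergence for MPDRCC when the robust probability function is continuous. Sun, Zhang and Chen [17] remove continuity, but both papers retain the condition

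$$\operatorname{cl}\Big\{x\in X:\ \sup_{P\in\mathcal P(y)}P(g(x,\xi)>0)<\alpha\Big\}\ \text{ contains an optimal solution of (1.1).} \tag{1.3}$$

Lei and Mehrotra [13] derive rates for a sampled support. They assume bounded densities and a Lipschitz dependence of optimal values on the risk level.

Our starting point is Example 3.1 of [17], where (1.3) fails and convergence fails with it. The ambiguity set there is a single distribution with gaps in its support. A moment ambiguity set on $\mathbb R^k$ has no gaps, since its members can put mass anywhere. *Can the same failure occur for such a set?* To our knowledge this question has not been considered.

Call $(k,d)$ a *Hilbert pair* if $k=1$, $d=2$ or $(k,d)=(2,4)$. By [9], these are exactly the cases in which every nonnegative polynomial of degree $d$ in $k$ variables is a sum of squares. We say that the moment information has

- **type I** if all $d_i=2$;
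- **type II** if all $(k_i,d_i)$ are Hilbert pairs and some $d_i\ge4$;
- **type III** if some $(k_i,d_i)$ is not a Hilbert pair.

Put $\nu=1$ for type I and $\nu=2$ for type II. Our contributions, all for interior moment vectors, are the following.

- (i) For types I and II we prove an isoperimetric inequality. Enlarging a set by a small distance $r$ raises its worst-case probability by at least $cr^\nu$, as long as that probability stays away from 0 and 1. The constant does not depend on the set.
- (ii) For these types, (1.3) follows from convexity in $x$ and a Slater condition on $g$. Problem (1.2) then converges as $N\to\infty$ and $\epsilon\to0$ in any manner, whereas [17], which allows general ambiguity sets, treats the iterated limit. Under Lipschitz assumptions and a uniform Slater condition, the error is $O(\epsilon)+O_p(N^{-1/(2\nu)})$. No estimator improves the exponent in the worst case.
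- (iii) For type III and every $\alpha$, we construct moments for which (1.3) fails with $g(x,\xi)=\xi_1-x$. The optimal value of (1.2) is then wrong by a fixed amount with probability tending to $1/2$.

Thus marginal moments of any order are stable, and so are joint fourth moments of two variables. Joint fourth moments of three variables need not be.

The proofs do not use Hilbert's theorem, but they borrow from its literature. The counterexamples perturb the forms of Robinson [15] and of Lax and Lax [12], and the dimension counts follow Hilbert's method as presented by Reznick [14]. Di Dio and Schmüdgen [2] use nonnegative polynomials with many zeros to study faces and maximal masses in the moment cone.

Section 2 contains an example and the duality facts. Sections 3 and 4 prove the positive results. Section 5 treats type III, and Section 6 gives the lower bounds.

All sets to which a probability is applied are Borel. We write $A^r=\{a+u:a\in A,\ |u|\le r\}$ and $\mathbb D(S,S')=\sup_{x\in S}\operatorname{dist}(x,S')$. The homogeneous part of degree $j$ of a polynomial $q$ is $q^{[j]}$. A polynomial is *singular* at a point if it vanishes there together with its gradient. A *second-order point* of $q$ is a real point where $\nabla q=0$ and $\nabla^2q\succeq0$.

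## 2. A motivating example and preliminaries.

**2.1. A motivating example.**

EXAMPLE 2.1. Minimize $x$ subject to $\sup_PP(\xi>x)\le1/2$. In [17, Example 3.1], the only admissible $P$ is uniform on $\{-1,0,1,2\}$. The constraint function equals $1/2$ on all of $[0,1)$, so moving an arbitrarily small mass from $-1$ to $1$ moves the solution from 0 to 1.

If instead $P$ ranges over all distributions with mean 0 and variance 1, the constraint function is $1/(1+x^2)$ for $x\ge0$. It has no plateau, because nearly worst-case distributions keep mass next to the threshold. We will see that this mechanism is guaranteed only for types I and II.

**2.2. Moment ambiguity sets and duality.** Let $\Phi(\xi)$ list the monomials in $\xi^{(i)}$ of degree $1,\dots,d_i$, for $i=1,\dots,I$. Then $\mathcal P(y)=\{P:\mathbb E_P\Phi=y\}$. Let $\mathcal V$ be the span of 1 and these monomials, with the Euclidean norm on coefficients. For $q=q_0+\lambda^\top\Phi\in\mathcal V$, put $L_y(q)=q_0+\lambda^\top y$. Define

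$$v_y(A)=\sup_{P\in\mathcal P(y)}P(A).$$

Let $\mathcal Y$ be the interior of the convex set of all moment vectors. By the supporting hyperplane theorem,

$$\mathbb E_P\Phi\in\mathcal Y\iff\text{no nonzero nonnegative }q\in\mathcal V\text{ vanishes on }\operatorname{supp}P. \tag{2.1}$$

In particular, the moment vector of a distribution with a density lies in $\mathcal Y$. The next lemma is standard; see [10, 16].

LEMMA 2.1. *For $y\in\mathcal Y$,*

$$v_y(A)=\min\{L_y(q):\ q\in\mathcal V,\ q\ge\mathbb 1_A\}. \tag{2.2}$$

*For each compact $K\subset\mathcal Y$ there is $M$ such that $\|q\|\le ML_y(q)$ for all $y\in K$ and all nonnegative $q\in\mathcal V$. Moreover,*

$$|v_y(A)-v_{y'}(A)|\le M|y-y'|\quad\text{for all }A\text{ and all }y,y'\in K. \tag{2.3}$$

*Proof.* The inequality "$\le$" in (2.2) is clear. The concave function $y'\mapsto v_{y'}(A)$ has an affine majorant $y'\mapsto L_{y'}(q)$ that is exact at the interior point $y$. Taking $y'=\Phi(\xi)$ gives $q(\xi)\ge\mathbb 1_A(\xi)$.

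The norm bound follows from (2.1) and compactness. A minimizer $q$ in (2.2) therefore has $\|q\|\le M$, and $v_{y'}(A)\le L_{y'}(q)\le v_y(A)+M|y-y'|$. ∎

We call a minimizer in (2.2) a *certificate*. For continuous $h$, the worst-case value-at-risk is

$$V_h(y,\alpha)=\min\{t:\ v_y(\{h>t\})\le\alpha\}.$$

The minimum exists because $\mathcal P(y)$ is tight and $t\mapsto v_y(\{h>t\})$ is right-continuous.

## 3. Growth of the worst-case probability in Hilbert's cases.

If enlarging a set did not raise its worst-case probability, a worst-case distribution would sit on local minima of a certificate. We show that in Hilbert's cases there are too few such points to carry an interior moment vector. Part (b) below accounts for mass escaping to infinity.

LEMMA 3.1. *Let $(k,2m)$ be a Hilbert pair, and let $q\ge0$ be a nonconstant polynomial on $\mathbb R^k$ of degree at most $2m$. There is a nonzero polynomial $p$ of degree at most $m$ such that*

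*(a) $p$ vanishes at every second-order point of $q$;*

*(b) $p^{[m]}(u)=0$ for every real $u$ with $q^{[2m]}(u)=0$.*

*Proof.* **Case 1: $\deg q=2$.** Take a nonzero partial derivative of $q$. If $m>1$, then $p^{[m]}=0$. If $m=1$, then $q^{[2]}(u)=0$ implies $\nabla q^{[2]}(u)=0$, since $q^{[2]}\ge0$.

**Case 2: $k=1$ and $\deg q=2j$.** Suppose $q'$ has $a$ simple zeros with $q''>0$ and $b$ multiple real zeros. Between consecutive zeros of the first kind, $q'$ changes sign from positive to negative. It does so at a further simple zero or at a zero of multiplicity at least 3. Hence $a+2b+(a-1)\le2j-1$, that is, $a+b\le j$.

Let $p$ be the monic polynomial with these $a+b$ roots. Part (b) holds because either $j<m$ and $p^{[m]}=0$, or $q^{[2m]}$ vanishes only at 0.

It remains to treat a quartic $q(s,t)$. If $q$ depends on only one linear form, the polynomial of Case 2 in that form works. Assume that it does not.

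**Case 3: $q_s$ and $q_t$ have a common irreducible factor $\varphi\in\mathbb C[s,t]$.** Then $q$ equals a constant $c$ on the curve $\varphi=0$, and $\varphi^2$ divides $q-c$. The conjugate $\bar\varphi$ is also a common factor.

Suppose first that $\varphi$ defines a real line. In suitable affine coordinates $q=c+s^2h$ with $h_t\ne0$. Take $p=sh_t$. Since $q_t=sp$, part (a) holds. Part (b) holds because $q^{[4]}\ge0$, so its $t$-derivative $sp^{[2]}$ vanishes at its real zeros, and $s$ divides $p^{[2]}$.

Otherwise we claim that $q=c+\psi^2$ for a real quadratic $\psi$.

- If $\deg\varphi=2$, then $\varphi\bar\varphi$ cannot divide a nonzero cubic. So $\varphi$ is real up to a scalar, and the claim follows.
- If $\varphi$ and $\bar\varphi$ define distinct intersecting lines, then $c$ is real and $q-c$ is a multiple of $(\varphi\bar\varphi)^2$.
- If they define distinct parallel lines, we may take $\varphi=s-\sqrt{-1}$. Then $(s^2+1)^2$ divides $q_t$, so $q_t=0$, which was excluded.

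If all second-order points lie on $\psi=0$, take $p=\psi$. If not, some $z$ has $\psi(z)\neq0$, $\nabla\psi(z)=0$ and $\psi(z)\nabla^2\psi\succeq0$. Then $\psi$ has no real zero, so all critical points of $q$ are critical points of $\psi$. Take for $p$ a nonzero partial derivative of $\psi$.

**Case 4: $q_s$ and $q_t$ are coprime.** Now $q$ has finitely many complex critical points. Let $z_1,\dots,z_a$ be its second-order points, and let $b$ be the number of real projective zeros of $q^{[4]}$. Any five points of the projective plane lie on a conic, so it suffices to show $a+b\le5$. We combine Bézout's theorem with an index count, as in [3].

The homogenization of $q$ is nonnegative and has finitely many real projective zeros. Apply a projective transformation close to the identity that moves the $b$ zeros at infinity into the affine plane. This gives a nonnegative quartic, arbitrarily close to $q$, with $b$ isolated zeros of arbitrarily large norm. They are strict local minima.

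Add a small multiple of $(s^2+t^2)^2$, and then a much smaller generic quartic. The result $\tilde q$ has a positive definite leading form, nine nondegenerate complex critical points, and $b$ local minima far from the $z_i$.

Let $\tilde q$ have $n_e$ real extrema, $n_s$ real saddles and $n_c$ conjugate pairs of nonreal critical points. Then $n_e+n_s+2n_c=9$. The degree of $\nabla\tilde q$ on a large disc is 1, so $n_e-n_s=1$. Therefore

$$n_e+n_c=5.$$

Let $\mu_i$ be the multiplicity of $z_i$ as a complex zero of $\nabla q$, and let $\iota_i$ be the local degree of the real map $\nabla q$ at $z_i$. A fixed small ball in $\mathbb C^2$ about $z_i$ contains exactly $\mu_i$ critical points of $\tilde q$, and the indices of the real ones sum to $\iota_i$. If all were real saddles, we would have $\iota_i=-\mu_i$.

This is impossible. If $\mu_i=1$, the Hessian at $z_i$ is positive definite and $\iota_i=1$. If $\mu_i>1$, we use the Eisenbud–Levine inequality [4]: a map germ of $\mathbb R^2$ with finite multiplicity $\mu$ has local degree at most $\sqrt\mu$ in absolute value.

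So each of the $a$ balls contains an extremum or a conjugate pair. Together with the $b$ distant minima, this gives $a+b\le n_e+n_c=5$. ∎

LEMMA 3.2. *Assume type I or II. Let $y_j\to y$ in $\mathcal Y$, $\alpha_j\to\alpha\in(0,1)$ and $0<\delta_j\to0$. Let $A_j\subset B_j$ satisfy*

$$\alpha_j-\delta_j<v_{y_j}(A_j)\le v_{y_j}(B_j)\le\alpha_j,$$

*and let $q_j$ be a certificate for $v_{y_j}(B_j)$. Along a subsequence, $q_j\to q$ and there are points $z_j\in A_j$ with $z_j\to\bar z$ such that*

$$1\le q_j(z_j)\le1+O(\delta_j),$$

*while $\bar z$ is not a second-order point of $q$.*

*Proof.* Since $q_j\ge0$, we can distribute its constant term so that $q_j=\sum_iq_{j,i}(\xi^{(i)})$ with all $q_{j,i}\ge0$. By Lemma 2.1 these polynomials are bounded. Pass to a subsequence along which $q_{j,i}\to q_{\infty,i}$, and put $q=\sum_iq_{\infty,i}$. Then $L_y(q)=\alpha$.

If $q$ is constant, put $p=1$. Otherwise fix a block $i$ with $q_{\infty,i}$ nonconstant, and let $p=p(\xi^{(i)})$ be the polynomial given for it by Lemma 3.1, with $m=d_i/2$.

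Both $p^2$ and $w=1+\sum_l|\xi^{(l)}|^{d_l}$ belong to $\mathcal V$, and $L_y(p^2)>0$. So there is $\eta>0$ with $L_{y_j}(p^2)\ge\eta(L_{y_j}(w)+1)$ for large $j$.

Choose $P_j\in\mathcal P(y_j)$ with $P_j(A_j)>\alpha_j-\delta_j$. The function $e_j=q_j-\mathbb 1_{A_j}$ is nonnegative, and $\mathbb E_{P_j}e_j<\delta_j$. Hence $p^2-\eta w-\eta e_j/\delta_j$ has positive mean under $P_j$. Some point $z_j$ therefore satisfies

$$p(z_j)^2\ge\eta\,w(z_j)+\eta\,e_j(z_j)/\delta_j. \tag{3.1}$$

Suppose that $(z_j)$ is unbounded. By (3.1), $p$ is nonconstant, and along a subsequence $\rho_j=|z_j^{(i)}|\to\infty$ and $z_j^{(i)}/\rho_j\to u$. Dividing (3.1) by $\rho_j^{2m}$ gives $p^{[m]}(u)^2\ge\eta$. On the other hand,

$$0\le q_{j,i}(z_j^{(i)})\le1+e_j(z_j)\le1+\delta_jp(z_j)^2/\eta=o(\rho_j^{2m}),$$

so $q_{\infty,i}^{[2m]}(u)=0$. This contradicts Lemma 3.1(b).

We may thus assume $z_j\to\bar z$. By (3.1), $p(\bar z)\ne0$ and $e_j(z_j)=O(\delta_j)$. It follows that $q(\bar z)\in\{0,1\}$, so $q$ is not the constant $\alpha$. By Lemma 3.1(a), $\bar z^{(i)}$ is not a second-order point of $q_{\infty,i}$, and so $\bar z$ is not one of $q$.

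Zeros of $q\ge0$ are second-order points. Hence $q(\bar z)=1$, and $z_j\in A_j$ for large $j$. ∎

We can now prove the main result of this section.

THEOREM 3.1. *Assume type I or II.*

*(i) Let $y\in\mathcal Y$ and $\alpha\in(0,1)$. If $\operatorname{cl}A\subset\operatorname{int}B$ and $v_y(B)\le\alpha$, then $v_y(A)<\alpha$.*

*(ii) For compact sets $K\subset\mathcal Y$ and $J\subset(0,1)$ there is $c>0$ such that, for all $y\in K$, $\alpha\in J$, $r\in[0,1]$ and all sets $A,B$ with $A^r\subset B$,*

$$v_y(B)\le\alpha\quad\Longrightarrow\quad v_y(A)\le\alpha-cr^\nu.$$

*Proof.* (i) Otherwise $v_y(A)=v_y(B)=\alpha$. Apply Lemma 3.2 with these data, $\delta_j=1/j$ and a fixed certificate $q$. We obtain $\bar z\in\operatorname{cl}A\subset\operatorname{int}B$ with $q(\bar z)=1$. As $q\ge1$ on $B$, the point $\bar z$ is a local minimum of $q$, a contradiction.

(ii) Otherwise, for each $j$ the assertion fails with $c=j^{-3}$ for some $y_j,\alpha_j,A_j,B_j$ and some radius $\rho_j\in(0,1]$. Put $r_j=\rho_j/j$ and $\delta_j=j^{-3}\rho_j^\nu$. Then $r_j\to0$ and $\delta_j=o(r_j^\nu)$.

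Pass to a subsequence and apply Lemma 3.2. For each unit vector $u$ we have $z_j\pm r_ju\in B_j$, so

$$q_j(z_j\pm r_ju)-q_j(z_j)\ge-O(\delta_j). \tag{3.2}$$

Dividing by $r_j$ gives $\nabla q(\bar z)=0$. For type I, $q$ is a nonnegative quadratic, so $\nabla^2q\succeq0$. For type II, add the two inequalities (3.2) and divide by $r_j^2$ to get $u^\top\nabla^2q(\bar z)u\ge0$. In both cases $\bar z$ is a second-order point, a contradiction. ∎

COROLLARY 3.1. *Assume type I or II. For continuous $h$, the function $V_h$ is continuous on $\mathcal Y\times(0,1)$. For compact $K\subset\mathcal Y$ and $J\subset(0,1)$ there are $C,\Delta_0>0$ such that, for every 1-Lipschitz $h$,*

$$|V_h(y,\alpha)-V_h(y',\alpha')|\le C\Delta^{1/\nu}$$

*whenever $y,y'\in K$, $\alpha,\alpha'\in J$ and $\Delta=|y-y'|+|\alpha-\alpha'|\le\Delta_0$.*

*Proof.* Let $t=V_h(y,\alpha)$ and $r>0$. By Theorem 3.1(i) and the definition of $t$,

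$$v_y(\{h>t+r\})<\alpha<v_y(\{h>t-r\}).$$

By (2.3), both inequalities persist near $(y,\alpha)$. This proves continuity.

If $h$ is 1-Lipschitz, then $\{h>t+r\}^r\subset\{h>t\}$. Choose $r$ with $cr^\nu=M|y-y'|+|\alpha-\alpha'|$; for small $\Delta_0$ we have $r\le1$. Theorem 3.1(ii) and (2.3) give $v_{y'}(\{h>t+r\})\le\alpha'$, that is, $V_h(y',\alpha')\le t+r$. Exchanging the two pairs completes the proof. ∎

## 4. Convergence analysis of the data-driven DC approximation.

Fix $y\in\mathcal Y$ and $\alpha\in(0,1)$. Let $\vartheta(y',\epsilon)$ and $\mathcal S(y',\epsilon)$ be the optimal value and solution set of (1.2) with $y'$ in place of $y_N$. Put $\vartheta^*=\vartheta(y,0)$ and $\mathcal S^*=\mathcal S(y,0)$. We use

$$\mathbb 1_{\{t>\epsilon\}}\le\Psi_\epsilon(t)\le\mathbb 1_{\{t>0\}}. \tag{4.1}$$

ASSUMPTION 4.1. *(a) $X$ is compact and convex, $f$ and $g$ are continuous, $g(\cdot,\xi)$ is convex, and (1.1) is feasible. (b) There are $x^*\in\mathcal S^*$ and $\bar x\in X$ such that $g(\bar x,\xi)<0$ whenever $g(x^*,\xi)\le0$.*

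ASSUMPTION 4.2. *(a) $f$ is Lipschitz, and $g(x,\cdot)$ is $\kappa$-Lipschitz for all $x\in X$. (b) There is $\sigma>0$ such that each $x\in X$ within distance $\sigma$ of $\mathcal S^*$ admits $\bar x\in X$ with $g(\bar x,\xi)\le-\sigma$ whenever $g(x,\xi)\le\sigma$.*

The two parts (b) are Slater conditions for deterministic semi-infinite constraints. They hold, for instance, if some decision $\bar x$, such as a cash position, has $\sup_\xi g(\bar x,\xi)<0$. They also hold for the singleton ambiguity set of Example 2.1, so in general they do not imply (1.3).

THEOREM 4.1. *Assume type I or II and Assumption 4.1. Then (1.3) holds, and as $(y',\epsilon)\to(y,0)$ with $\epsilon\ge0$,*

$$\vartheta(y',\epsilon)\to\vartheta^*,\qquad\mathbb D(\mathcal S(y',\epsilon),\mathcal S^*)\to0.$$

*If Assumption 4.2 also holds, there is $C$ such that, for $(y',\epsilon)$ near $(y,0)$,*

$$|\vartheta(y',\epsilon)-\vartheta^*|\le C\big(\epsilon+|y'-y|^{1/\nu}\big). \tag{4.2}$$

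*Proof.* All feasible sets are closed by Fatou's lemma, so the minima are attained whenever these sets are nonempty.

Put $x_t=(1-t)x^*+t\bar x$ for $t\in(0,1]$. By convexity, the closed set $\{g(x_t,\cdot)\ge0\}$ is contained in the open set $\{g(x^*,\cdot)>0\}$. Theorem 3.1(i) gives $v_y(\{g(x_t,\cdot)>0\})<\alpha$, which proves (1.3). By (2.3) and (4.1), $x_t$ is feasible for all $y'$ near $y$ and all $\epsilon\ge0$. Letting $t\downarrow0$ gives $\limsup\vartheta(y',\epsilon)\le\vartheta^*$.

Next let $(y_j,\epsilon_j)\to(y,0)$, and let $x_j\in\mathcal S(y_j,\epsilon_j)$ converge to $x$. By (2.3) and (4.1), every $P\in\mathcal P(y)$ satisfies

$$P(g(x_j,\xi)>\epsilon_j)\le\alpha+M|y_j-y|.$$

As in [17], Fatou's lemma shows that $x$ is feasible for (1.1). With the bound on the $\limsup$ and the compactness of $X$, this proves both limits.

For (4.2), let $(y_1,\epsilon_1)$ and $(y_2,\epsilon_2)$ be the pairs $(y,0)$ and $(y',\epsilon)$ in either order. Take $x\in\mathcal S(y_1,\epsilon_1)$. By the first part, Assumption 4.2(b) applies to $x$ when $(y',\epsilon)$ is close to $(y,0)$; let $\bar x$ be the point it supplies. Take $c$ and $M$ for a closed ball about $y$ in $\mathcal Y$, and put

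$$r=(M|y'-y|/c)^{1/\nu},\qquad t=(\epsilon_1+\kappa r)/\sigma,\qquad x_t=(1-t)x+t\bar x.$$

We may assume $r,t\le1$.

The set $B=\{g(x,\cdot)>\epsilon_1\}$ has $v_{y_1}(B)\le\alpha$. For $\xi\notin B$,

$$g(x_t,\xi)\le\epsilon_1-t\sigma=-\kappa r.$$

So $A=\{g(x_t,\cdot)>0\}$ satisfies $A^r\subset B$. Theorem 3.1(ii) and (2.3) give $v_{y_2}(A)\le\alpha$. Hence $x_t$ is feasible for $(y_2,\epsilon_2)$, and

$$\vartheta(y_2,\epsilon_2)\le f(x_t)\le\vartheta(y_1,\epsilon_1)+O(t).\qquad∎$$

The law of large numbers and Chebyshev's inequality now give the statistical form of the theorem.

COROLLARY 4.1. *Assume type I or II and Assumption 4.1. Let the observations be i.i.d. from $P^*\in\mathcal P(y)$, and let $0\le\epsilon_N\to0$. Then, almost surely, $\vartheta(y_N,\epsilon_N)\to\vartheta^*$ and $\mathbb D(\mathcal S(y_N,\epsilon_N),\mathcal S^*)\to0$. If also Assumption 4.2 holds and $\mathbb E_{P^*}|\Phi|^2<\infty$, then*

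$$|\vartheta(y_N,\epsilon_N)-\vartheta^*|=O(\epsilon_N)+O_p\big(N^{-1/(2\nu)}\big).$$

## 5. Failure of convergence outside Hilbert's cases.

From now on we use the test problem

$$f(x)=x,\qquad g(x,\xi)=h(\xi)-x,\qquad X\text{ a sufficiently large compact interval}, \tag{5.1}$$

with $h$ 1-Lipschitz. It satisfies Assumptions 4.1 and 4.2. By (2.3), $V_h(\cdot,\alpha)$ is locally bounded. So, by (4.1), for $y'$ near $y$,

$$V_h(y',\alpha)-\epsilon\le\vartheta(y',\epsilon)\le V_h(y',\alpha). \tag{5.2}$$

Every $y\in\mathcal Y$ is the moment vector of a finite Gaussian mixture. Indeed, convolution with $\mathcal N(0,\tau\,\mathrm{Id})$ acts on moment vectors by an affine map that tends to the identity as $\tau\to0$. For small $\tau$, the preimage of $y$ lies in $\mathcal Y$. By Richter's theorem [2, Theorem 19], that preimage is the moment vector of a finitely supported distribution.

**5.1. Two forms with ten zeros.**

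LEMMA 5.1. *Let $(k_0,d_0)$ be $(2,6)$ or $(3,4)$. There are forms $R\ge0$ and $G$ in $k_0+1$ variables, of degrees $d_0$ and $d_0/2$, such that*

*(a) $R$ has exactly ten real projective zeros $z_1,\dots,z_{10}$;*

*(b) $G$ vanishes at $z_1,\dots,z_9$ but not at $z_{10}$;*

*(c) every form of degree $d_0$ that is singular at $z_1,\dots,z_9$ is a linear combination of $R$ and $G^2$.*

*Proof.* **The case $(2,6)$.** Take Robinson's form [14, 15],

$$R=s^6+t^6+w^6-s^4(t^2+w^2)-t^4(s^2+w^2)-w^4(s^2+t^2)+3s^2t^2w^2.$$

Schur's inequality in $s^2,t^2,w^2$ and its equality cases give $R\ge0$ and (a). The zeros are the eight points $(s,t,1)$ with $(s,t)\in\{-1,0,1\}^2\setminus\{0\}$, together with $z_9=(1,1,0)$ and $z_{10}=(1,-1,0)$. Put $f_1=s^3-sw^2$, $f_2=t^3-tw^2$ and $G=f_1-f_2$. Then (b) holds.

Let $p$ be as in (c). Subtracting a multiple of $R$, we may assume $p(0,0,1)=0$. In the chart $w=1$, $p$ vanishes on the whole $3\times3$ grid. Division by $f_1$ and $f_2$ gives $p=a_1f_1+a_2f_2$ with $\deg a_i\le3$.

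Singularity forces each $a_i$ to vanish at the eight outer grid points. The product of the second differences in $s$ and $t$ annihilates cubics, so $a_i$ also vanishes at the centre. Dividing again gives $a_i\in\operatorname{span}(f_1,f_2)$.

Thus $p$ is a quadratic form in $(f_1,f_2)$. At $z_9$ we have $(f_1,f_2)=(1,1)$, and $df_1,df_2$ are independent. So $(1,1)$ lies in the kernel of that quadratic form, and $p$ is a multiple of $G^2$.

**The case $(3,4)$.** Let $E(t)=\sum_{i=1}^5\prod_{j\ne i}(t_i-t_j)$ be the Lax–Lax form [12]. Order the variables as $t_1\ge\dots\ge t_5$. The first two terms have a nonnegative sum, which vanishes only if $t_1=t_2$. The same holds for the last two terms and $t_4=t_5$. The middle term is nonnegative. So $E\ge0$, and its zeros are the permutations of vectors $(a,a,a,b,b)$.

Put $R=E(u_1,u_2,u_3,w,-w)$. Its zeros are the six points $(u,1)$ with $u\in\{\pm1\}^3$ nonconstant, and

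$$z_7=(0,1,1,0),\quad z_8=(1,0,1,0),\quad z_9=(1,1,0,0),\quad z_{10}=(1,1,1,0).$$

Put $f_0=(u_1+u_2+u_3)^2-w^2$, $f_i=u_i^2-w^2$ for $i=1,2,3$, and $G=f_0-2(f_1+f_2+f_3)$. Then (b) holds.

Use the coordinates $(a,b,c)=\frac12(u_2+u_3,\,u_3+u_1,\,u_1+u_2)$, in which the first six zeros are $(\pm e_i,1)$. With $T=a^2+b^2+c^2-w^2$, every quartic can be written as

$$p=\big(\gamma T^2+Tp_2+p_4\big)+w\big(Tp_1+p_3\big),$$

where $p_j$ is a form of degree $j$ in $(a,b,c)$.

Let $p$ be as in (c). The set $\{z_1,\dots,z_9\}$ is invariant under $w\mapsto-w$, so both summands are singular on it. Near $(e_i,1)$, the functions $a,b,c,T$ are local coordinates. Hence $p_1$, $p_2$, $\nabla p_3$ and $\nabla p_4$ vanish at each $e_i$.

It follows that $p_1=0$ and that $p_3$ is a multiple of $abc$. Singularity at $z_7$, where $abc\ne0$, gives $p_3=0$. It also follows that $p_2$ is a linear form and $p_4$ a quadratic form in $ab,bc,ca$.

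The quadrics $ab,bc,ca,T$ span the space of quadrics through the six points, and so do $f_0,\dots,f_3$. Therefore $p=F^\top\Gamma F$ with $F=(f_0,\dots,f_3)^\top$ and $\Gamma$ symmetric.

The vectors $\phi_i=F(z_{6+i})$ are $(4,0,1,1)$, $(4,1,0,1)$ and $(4,1,1,0)$, and they are independent. At $z_{6+i}$ we have $df_i=0$, while the other three differentials are independent. So $\Gamma\phi_i$ is a multiple $\lambda_i$ of the coordinate vector belonging to $f_i$. For $j\ne i$, symmetry gives

$$\lambda_i=\phi_j^\top\Gamma\phi_i=\lambda_j.$$

The symmetric matrices for which this common value is zero annihilate $\phi_1,\phi_2,\phi_3$, so they form a line. The space in (c) thus has dimension at most 2. It contains the independent forms $R$ and $G^2$. ∎

**5.2. A plateau for a linear constraint.**

THEOREM 5.1. *Assume type III, and let $\xi_1$ be a coordinate in a block that is not a Hilbert pair. For every $\alpha\in(0,1)$ there are $y\in\mathcal Y$ and a nonconstant $q\in\mathcal V$ with $L_y(q)=\alpha$ such that the following hold.*

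*(i) $v_y(\{\xi_1>t\})=\alpha$ for every $t\in[0,1]$.*

*(ii) As $y'\to y$, we have $v_{y'}(\{\xi_1>0\})\le L_{y'}(q)$ and $v_{y'}(\{\xi_1>1\})=L_{y'}(q)+o(|y'-y|)$.*

*(iii) For problem (5.1) with $h=\xi_1$, condition (1.3) fails and $V_h$ is discontinuous at $(y,\alpha)$.*

*(iv) Let the observations be i.i.d. from any $P^*\in\mathcal P(y)$ that has a density and satisfies $\mathbb E_{P^*}|\Phi|^2<\infty$. For any $\epsilon_N\in[0,1/2]$, the problem in (iii) satisfies*

$$\vartheta(y,\epsilon_N)\le\vartheta^*\le0,\qquad\operatorname{Prob}\{\vartheta(y_N,\epsilon_N)>1/2\}\to1/2.$$

*Proof.* Let $d$ be the order of the block. Use Lemma 5.1 with $(k_0,d_0)=(2,6)$ if the block has dimension 2, and with $(3,4)$ otherwise. Then $d\ge d_0$. We first work in $k_0$ coordinates of the block, including $\xi_1$.

*Step 1: choice of a chart.* Let $\ell_0$ be a linear form that vanishes at $z_{10}$ and at no other $z_i$. Take $\ell$ close to $\ell_0$ with $\ell(z_{10})\ne0$. In the affine chart $\ell=1$, all ten zeros are finite. As $\ell\to\ell_0$, the first nine stay bounded and the tenth tends to infinity. We may therefore assume that $z_{10}$ lies outside the convex hull of the others.

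By Euler's identity, the linear form $dG(z_{10})$ does not vanish at $z_{10}$. It is thus not proportional to $\ell_0$, nor to a nearby $\ell$. So the affine gradient of $G$ at $z_{10}$ is nonzero.

Choose affine coordinates in this chart such that $\xi_1<0$ at $z_1,\dots,z_9$ and $\xi_1>1$ at $z_{10}$. Regard $R$ and $G$ as polynomials on $\mathbb R^{k_0}$. The leading form of $R$ is positive definite.

*Step 2: the certificate.* Put

$$W=\prod_{j=1}^{(d-d_0)/2}(1+\xi_1/c_j)^2,$$

with distinct $c_j>0$ so large that $W$ is nonzero at the ten points and $\nabla(WG^2)(z_{10})\ne0$. On the half-space $H=\{\xi_1\ge0\}$ we have $W\ge1$.

For $\delta>0$, let $\zeta$ minimize $q_\delta=W(R+\delta G^2)$ over $H$. Then

$$R(\zeta)\le q_\delta(\zeta)\le q_\delta(z_{10})=O(\delta).$$

Since $R$ is coercive and $z_{10}$ is its only zero in $H$, all such minimizers tend to $z_{10}$ as $\delta\to0$. Fix $\delta$ so small that every minimizer satisfies

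$$\zeta_1>1,\qquad q_\delta(\zeta)>0,\qquad\nabla(WG^2)(\zeta)\ne0.$$

Fix one of them and put $q=q_\delta/q_\delta(\zeta)$. Then $q\ge\mathbb 1_H$, $q(\zeta)=1$ and $\nabla q(\zeta)=0$. Moreover, $q$ vanishes on

$$Z=\{z_1,\dots,z_9\}\cup\{W=0\}\subset\{\xi_1<0\}.$$

*Step 3: a polynomial $p$ of degree at most $d$ that is singular on $Z\cup\{\zeta\}$ is zero.* Singularity on the hyperplanes $\{W=0\}$ makes $p$ divisible by $W$. By Lemma 5.1(c),

$$p=W(aR+bG^2)=a\,q_\delta+(b-a\delta)\,WG^2$$

for some $a,b$. The gradient at $\zeta$ gives $b=a\delta$, and the value at $\zeta$ then gives $a=0$.

*Step 4: the moments.* Put mass $\alpha$ at $\zeta$, and distribute mass $1-\alpha$ with support $Z$ and finite moments. Let $P$ be the product of this law with a standard Gaussian law in all remaining coordinates, and let $y=\mathbb E_P\Phi$.

Apply Step 3 for each fixed value of the remaining coordinates. It shows that no nonzero element of $\mathcal V$ is singular on $\operatorname{supp}P$. A nonnegative polynomial is singular at its zeros, so $y\in\mathcal Y$ by (2.1). For $t\in[0,1]$,

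$$\alpha=P(\xi_1>t)\le v_y(\{\xi_1>t\})\le L_y(q)=\alpha.$$

This proves (i), and (iii) follows at once.

*Step 5: proof of (ii).* The first inequality follows from $q\ge\mathbb 1_H$. Let $A=\{\xi_1>1\}$, and let $\tilde q$ be any certificate for $v_y(A)$. The function $\tilde q-\mathbb 1_A$ is nonnegative, has $P$-mean zero, and is smooth near $\operatorname{supp}P$. So it vanishes on $\operatorname{supp}P$ together with its gradient. The same holds for $q-\mathbb 1_A$, and Step 4 gives $\tilde q=q$.

By Lemma 2.1 and this uniqueness, certificates $q'$ for $v_{y'}(A)$ tend to $q$ as $y'\to y$. Since $L_y(q')\ge L_y(q)$,

$$L_{y'}(q)\ge v_{y'}(A)=L_{y'}(q')\ge L_{y'}(q)+(L_{y'}-L_y)(q'-q).$$

The last term is $o(|y'-y|)$.

*Step 6: proof of (iv).* The variable $\sqrt N(L_{y_N}(q)-\alpha)$ has a centred normal limit. Its variance is positive because $q$ is nonconstant and $P^*$ has a density. By (ii), the disjoint events $\{V_h(y_N,\alpha)\le0\}$ and $\{V_h(y_N,\alpha)>1\}$ each have lower limiting probability at least $1/2$. So both probabilities tend to $1/2$. Now use (5.2). ∎

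The behaviour in (iv) resembles the oscillation of sample quantiles across a gap in the support [6]. Here, however, $P^*$ may be a Gaussian mixture with a positive density. The gap is created by taking the worst case.

*Remark 5.1.* For a single block with $(k,d)=(2,6)$ or $(3,4)$, plateaus occur on an open set of moment vectors. In this case $W=1$, the leading form of $q$ is positive definite, and $q>1$ on the slab $0\le\xi_1\le1$. For $y'$ near $y$, the certificates $q'$ of Step 5 therefore also exceed 1 on the slab. Hence $v_{y'}(\{\xi_1>t\})$ is constant on $[0,1]$, at a level depending on $y'$.

*Remark 5.2.* In the same two cases $P$ has ten atoms. Steps 3 and 4 then apply unchanged on any compact support that contains the atoms in its interior. So the plateau also occurs with a compact support, as used in [17, Section 5.1].

## 6. Optimality of the rates.

The rates in Corollary 4.1 and the failure in Theorem 5.1 are not caused by the use of sample moments. Put $\rho_N=N^{-1/2}$, $N^{-1/4}$ and $1$ for types I, II and III, respectively.

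THEOREM 6.1. *For any block structure and any $\alpha\in(0,1)$, there are a 1-Lipschitz $h$, a constant $c>0$, a Gaussian mixture $P^*$, and distributions $P_N$ with $dP_N/dP^*\to1$ uniformly, with the following property. For large $N$, every estimator of $V_h(\mathbb E_P\Phi,\alpha)$ from $N$ i.i.d. observations of $P$ has error at least $c\rho_N$ with probability at least $1/3$, for $P=P^*$ or for $P=P_N$.*

*Proof.* We first choose $h$, $y\in\mathcal Y$ and a nonconstant $q\in\mathcal V$.

*Type I.* Take $h=\xi_1$ and any $y\in\mathcal Y$. By [5], $V_h$ is the mean of $\xi_1$ plus $\sqrt{(1-\alpha)/\alpha}$ times its standard deviation. Let $y'\mapsto L_{y'}(q)$ be its linearization at $y$.

*Type II.* Let $\xi_1$ belong to a block of order $2m\ge4$. Take a polynomial $\pi$ of degree $m$ with $m$ distinct real roots. By Rolle's theorem, after a translation and a scaling we have $\pi(0)=1$ and $\pi'(0)=0$.

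Give $\xi_1$ mass $\alpha$ at 0 and mass $(1-\alpha)/m$ at each root, and let the other coordinates be independent Gaussians. A nonzero nonnegative univariate polynomial of degree at most $2m$ has at most $m$ real zeros. So the resulting $y$ lies in $\mathcal Y$ by (2.1).

Put $h=-|\xi_1|$ and $q=\pi(\xi_1)^2$, so that $L_y(q)=\alpha$. Since $v_y(\{\xi_1=0\})\ge\alpha$, Theorem 3.1(i) gives $v_y(\{|\xi_1|<r\})>\alpha$ for all $r>0$. Hence $V_h(y,\alpha)=0$.

There is $\beta>0$ such that $q\ge1-\beta r^2$ on $\{|\xi_1|<r\}$ for small $r$. Using $q/(1-\beta r^2)$ in (2.2), we obtain

$$L_{y'}(q)\le\alpha(1-\beta r^2)\quad\Longrightarrow\quad V_h(y',\alpha)\le-r. \tag{6.1}$$

*Type III.* Take $h$, $y$ and $q$ from Theorem 5.1.

In each case let $P^*\in\mathcal P(y)$ be a Gaussian mixture, and put

$$\psi=\tfrac12\big(\mathbb 1_{\{q>L_y(q)\}}-P^*(q>L_y(q))\big).$$

Then $|\psi|\le1/2$, $\mathbb E_{P^*}\psi=0$ and $\gamma:=\mathbb E_{P^*}[\psi q]>0$. Define $dP_N=(1\pm\psi/\sqrt N)\,dP^*$, with the minus sign for type II and the plus sign otherwise. Its moment vector $y'_N$ satisfies

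$$|y'_N-y|=O(N^{-1/2}),\qquad L_{y'_N}(q)=L_y(q)\pm\gamma/\sqrt N.$$

By the linearization, by (6.1) and by Theorem 5.1(ii), respectively, there is $c>0$ such that for large $N$

$$|V_h(y'_N,\alpha)-V_h(y,\alpha)|\ge2c\rho_N.$$

We finish with Le Cam's two-point argument [18]. The $\chi^2$-divergence between the $N$-fold products is at most $(1+\frac1{4N})^N-1\le e^{1/4}-1$. Their total variation distance is therefore at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. The events that an estimator lies at distance less than $c\rho_N$ from the two values are disjoint. So the two error probabilities sum to at least $2/3$. ∎

## 7. Conclusion.

For interior moment vectors on $\mathbb R^k$, the strict feasibility condition (1.3) always follows from convexity and a Slater condition on $g$ precisely when every block is one of Hilbert's cases. Under the Lipschitz and uniform Slater assumptions of Section 4, the optimal worst-case rate is then $N^{-1/2}$ for second moments and $N^{-1/4}$ for higher moments, and the DC parameter adds an error $O(\epsilon)$. Outside those cases, the data-driven problem can be inconsistent for a single linear chance constraint with Gaussian mixture data.

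Our positive results concern unrestricted support and disjoint blocks. We have not classified bounded supports or overlapping blocks.
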